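# Transient Amplification under Nonlinear Feedback: Sharp Minimax Laws and Tracking without Spectral Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners that respond to each other at different speeds can move far from equilibrium before they converge. The usual Lyapunov bound on this excursion grows with the ratio of their time scales. We show that the worst excursion is bounded uniformly in this ratio, and we determine the bound asymptotically. For nonlinear two-way feedback with gain $r<1$, the worst amplification over all dimensions and spectral gaps is
$$(1+o(1))\,\tfrac1\pi K\log K,\qquad K=(1-r^2)^{-1/2}\to\infty.$$
For $\mu$-strongly monotone, $L$-Lipschitz games with arbitrary learning rates up to $\mu/L^2$, it is $(1+o(1))\frac{L}{2\pi\mu}\log\frac L\mu$. In a cascade of $N$ followers, the worst response to a jump of the leader exceeds the product of the sensitivities by the factor $\frac1{2\pi}\log N+O(1)$. Linear instances attain all three leading constants. We also prove that constrained learners track a moving equilibrium with error at most the static sensitivity, times the leader's path length, times a logarithm. No contraction metric can certify these bounds, because the distance between two trajectories can grow by an arbitrarily large factor.

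## 1 Introduction

In bilevel optimization, two-time-scale learning and gradient play, each variable moves part of the way toward a target set by the others. The joint iteration is
$$x_{t+1}=Dx_t+(I-D)\mathcal R(x_t),\qquad 0\preceq D\prec I,\tag{1}$$
where $\mathcal R$ collects the response maps and $D$ is the memory of the learners.

Ariq and Wiest [1] studied the case of two variables with linear one-way coupling. They observed that gradient structure forces the coupling to have the form $(I-D)R$. For an isotropic leader, they deduced that the amplification is at most $1+\|R\|$, whatever the spectral gaps. They left anisotropic leaders, nonlinear dynamics and two-way feedback open.

The question behind these problems is whether static sensitivity controls the transient in general. Feedback lets a slow variable release its stored error into fast ones, and nonlinearity lets the system time that release. We show that these effects together cost one logarithm, and that the logarithm is necessary.

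**Contributions.**

1. We find the asymptotic minimax amplification of (1) over all nonlinear contractions (Theorem 1). This gives linear convergence with a gap-free prefactor (Corollary 2).
2. We show that no well-conditioned contraction metric explains the bound (Proposition 3).
3. We find the corresponding law for strongly monotone games. The upper bound also covers projected gradient play (Theorem 4).
4. We prove a gap-free tracking bound for an arbitrarily moving leader and for time-varying games (Theorem 5, Corollary 6).
5. We determine the worst overshoot of a deep nonlinear cascade up to an additive constant (Theorem 7).

**Scope.** The iterations are deterministic and the step sizes are constant in time. The bounds are global and need no differentiability. All results are proved analytically, and we report no experiments.

### 1.1 Related work

**Unequal learning rates.** Scaled projection and forward–backward methods contract in the norm defined by the inverse step matrix [4, 8]. Returning to the Euclidean norm costs the square root of that matrix's condition number. Chasnov et al. [7] give local finite-time guarantees for games under conditions on the rescaled Jacobian. Vary et al. [16] obtain contraction of preconditioned gradient steps in a family of metrics under spectral alignment. Our bounds need no alignment and do not involve the ratio of the steps.

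**Non-normal transients.** A linear operator with Ritt resolvent constant $c$ has powers of size $O(c\log 2c)$, by work of Bakaev and Schwenninger; see [12]. This already gives some gap-free bound for linear unconstrained feedback (Section 3.2). It does not apply to nonlinear maps or projections.

**Regularity of evolution equations.** Our upper bounds adapt four classical ideas: half-derivative estimates in time for evolution inequalities [11], the regularizing effect of gradient flows [5], logarithmic interpolation [6], and nonlinear interpolation [14]. The main additional step is a forgetting estimate (Lemma 9). It needs no potential and is precise enough to give the leading constants.

**Filters and strings.** The constant $1/\pi$ goes back to Landau's theorem on partial sums of bounded analytic functions [10]. Our lower bounds realize a polynomial of Fejér type inside a gradient method, using the lattice factorization of lossless filters [15]. Error propagation along a chain is the subject of string stability [13].

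**Organization.** Section 2 defines the class. Section 3 gives the minimax law, Section 4 treats monotone games, and Section 5 covers tracking and deep cascades. Appendix A contains the proofs.

## 2 Gradient Methods with Feedback

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_M^2=\langle v,Mv\rangle$. The letter $C$ denotes universal constants, with subscripts for any dependence. We set
$$H=I-D,\qquad |v|_*=|v|_{H^{-1}}\ge|v|,\qquad k=\sqrt{1-r^2},\qquad K=1/k.$$

We allow constraints and an external leader $p_t$:
$$x_{t+1}=\Pi\big(Dx_t+H\,\mathcal R(x_t,p_t)\big),\qquad x_0\in\mathcal X.\tag{2}$$

**Assumption 1 (Relaxation).** The matrix $H$ is symmetric with $0\prec H\preceq I$. The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and $\Pi$ is the projection onto it in the norm $|\cdot|_*$.

**Assumption 2 (Contractive feedback).** For some $r\in[0,1)$, all $x,y\in\mathcal X$ and all $p,q$ in a Euclidean space,
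$$|\mathcal R(x,p)-\mathcal R(y,q)|^2\le r^2|x-y|^2+|p-q|^2 .$$

The equilibrium $x^\star(p)$ is the fixed point of $\mathcal R(\cdot,p)$ followed by Euclidean projection onto $\mathcal X$. It does not depend on $H$, and Assumption 2 makes it $K$-Lipschitz in $p$. Thus $K$ is the static sensitivity of the class.

The class arises as follows. Let player $i$ have loss $\frac12|x_i-\mathcal R_i(x_{-i})|_{Q_i}^2$ with $Q_i\succ0$, and take gradient steps of size $\beta_i\le1/\|Q_i\|$. This gives (1) with $H=\operatorname{diag}(\beta_iQ_i)$. Section 4 covers losses that are not quadratic in the player's own variable.

**Definition (Worst-case amplification).** Let $\mathrm{Amp}^\star(r)$ be the supremum of $|x_t-x^\star|/|x_0-x^\star|$ for (1). The supremum ranges over all dimensions, all symmetric $0\preceq D\prec I$, all $r$-Lipschitz maps $\mathcal R$, all $x_0\ne x^\star$ and all $t$.

Two players already give this supremum. To see this, use the response map $(x,y)\mapsto(\mathcal R(y),\mathcal R(x))$ and start with $x_0=y_0$.

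## 3 A Sharp Minimax Law for Feedback

**Theorem 1 (Minimax law).** For every $r\in[0,1)$,
$$\frac1\pi K\log K-CK\log\log(3K)\ \le\ \mathrm{Amp}^\star(r)\ \le\ \frac1\pi K\log K+CK .$$
The lower bound holds already for linear $\mathcal R$.

*Proof sketch.* Comparing a trajectory with its own time shifts shows that each dyadic band of frequencies contributes $O(K)$ to $x_T$. Frequencies below $1/T$ have had no time to act, and those above $K/T$ have been forgotten. A sharp Fourier estimate over the remaining range gives $\frac1\pi K\log K$. For the lower bound, a cascade brings these frequencies into phase and a fast loop multiplies the result by $K$ (proof in Appendix A). ∎

**Corollary 2 (Gap-free prefactor).** If $D\preceq\gamma I$ with $\gamma<1$, then (1) satisfies
$$|x_t-x^\star|\le e\,\mathrm{Amp}^\star(r)\,e^{-(1-r^2)(1-\gamma)t/2}\,|x_0-x^\star| .$$

To compare with [1], consider
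$$J=\begin{bmatrix}A&(I-A)S\\(I-D)R&D\end{bmatrix},\qquad 0\preceq A,D\prec I,$$
with $\|R\|\|S\|\le r^2$ and $\|R\|\ge r>0$. Rescaling the follower gives $\sup_t\|J^t\|\le\mathrm{Amp}^\star(r)\|R\|/r$. The sensitivity bound therefore survives feedback, up to a factor depending only on the loop gain.

### 3.1 Contraction metrics are insufficient

**Proposition 3 (Two trajectories can separate).** For every $r\in(0,1)$ and $m\ge1$, some instance of (1) has two trajectories and a time $T$ with
$$|x_T-x'_T|\ge\frac{r\sqrt m}{16}\,|x_0-x_0'|>0 .$$

Any metric in which this instance is nonexpansive has distortion at least $r\sqrt m/16$ relative to the Euclidean metric. Theorem 1 therefore depends on measuring the distance to the equilibrium.

### 3.2 Relation to the Ritt constant

For linear feedback, $J=D+HR$, and
$$(z-J)^{-1}=\big(I-(z-D)^{-1}HR\big)^{-1}(z-D)^{-1}.$$
For $|z|>1$ this gives $|z-1|\,\|(z-J)^{-1}\|\le2/(1-r)$. The constant is sharp for $J=-r$. The bound in [12] then yields $O(K^2\log K)$. Theorem 1 removes both a factor $K$ and the assumption of linearity.

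## 4 Strongly Monotone Games

Let $F$ be $\mu$-strongly monotone and $L$-Lipschitz. Consider
$$x_{t+1}=\Pi\big(x_t-PF(x_t)\big),\qquad 0\prec P\preceq(\mu/L^2)I,\tag{3}$$
where $P$ is symmetric and $\Pi$ projects in the norm $|\cdot|_{P^{-1}}$. For a product constraint set and one learning rate per player, this is ordinary projected gradient play.

Iteration (3) is (2) with $\mathcal R=I-(\mu/L^2)F$, $H=(L^2/\mu)P$ and $K=L/\mu$. Let $\operatorname{res}(x)=\operatorname{dist}(0,F(x)+N_{\mathcal X}(x))$, where $N_{\mathcal X}$ is the normal cone.

**Theorem 4 (Minimax law for monotone games).** Every trajectory of (3) satisfies
$$|x_t-x_0|\le\Big(\frac1{2\pi}\log\frac L\mu+C\Big)\frac{\operatorname{res}(x_0)}\mu .\tag{4}$$
Without constraints, the supremum of $|x_t-x^\star|/|x_0-x^\star|$ over all instances and times is
$$(1+o(1))\,\frac{L}{2\pi\mu}\log\frac L\mu\qquad\text{as }L/\mu\to\infty .$$
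Linear games with three distinct learning rates attain this asymptotic value.

In an unconstrained potential game, descent of the potential limits the amplification to $\sqrt{L/\mu}$. The larger value in Theorem 4 is due to the rotational part of the game.

**Remark (Constraints have their own sensitivity).** With active constraints, the initial distance alone cannot control the transient. Take $\mathcal X=\{0\le y\le bx\}$, $\mathcal R\equiv(-2b^2,b)$ and $H=\operatorname{diag}(h,1)$. The equilibrium is the origin. From $(1,0)$, the first iterate tends to $(1,b)$ as $h\to0$.

## 5 Tracking without Spectral Gaps

For a linear system, a bound on the response to one jump extends to all paths by superposition. Superposition is unavailable here, and Proposition 3 rules out adding the jumps one at a time. The conclusion nevertheless holds.

**Theorem 5 (Tracking).** Under Assumptions 1 and 2, if $x_0=x^\star(p_0)$, then for every leader path and every $T$,
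$$|x_T-x^\star(p_T)|\le CK\log(2K)\sum_{t=1}^T|p_t-p_{t-1}| .$$
The order $K\log K$ is optimal as $K\to\infty$, even for a single jump.

*Proof sketch.* We smooth the recent part of the path at a geometric sequence of scales and compare the trajectories at consecutive scales. Because of forgetting, each jump contributes appreciably at only $O(\log 2K)$ scales (proof in Appendix A). ∎

**Corollary 6 (Time-varying games).** Run (3) with operators $F_t$ that are $\mu$-strongly monotone and $L$-Lipschitz, with equilibria $x_t^\star$. If $x_0=x_0^\star$, then
$$|x_T-x_T^\star|\le\frac{C\log(2L/\mu)}\mu\sum_{t=1}^T\sup_{x\in\mathcal X}|F_t(x)-F_{t-1}(x)| .$$

### 5.1 Deep cascades

Consider $N$ followers in a chain,
$$x^j_{t+1}=\Pi_j\big((I-H_j)x_t^j+H_j\mathcal R_j(x_t^{j-1})\big),\qquad x^0_t=p_t .$$
Each level satisfies Assumption 1, and $\mathcal R_j$ is $s_j$-Lipschitz with $s_j>0$. The chain is at equilibrium until time $0$, when the leader makes one jump of unit length. Let $\mathrm{Amp}_N$ be the supremum of $|x_t^N-x_0^N|/(s_1\cdots s_N)$ over all such chains and all times.

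**Theorem 7 (Depth law).** We have $\big|\mathrm{Amp}_N-\frac1{2\pi}\log N\big|\le C$. The lower bound holds for unconstrained followers in the plane whose solution maps are all the identity.

So followers that merely copy their predecessors can overshoot without bound as the chain grows. Nonlinear solution maps and constraints add at most a constant to this worst case.

## 6 Discussion

The separation of sensitivity from resonance proposed in [1] extends to nonlinear feedback. Sensitivity sets the scale of the transient, and resonance contributes a logarithm. That logarithm measures the range of frequencies the system can keep in phase. The range is $K$ for contractive feedback, $L/\mu$ for monotone games, and $\sqrt N$ for cascades. It never involves the spectral gaps.

We have not determined the second-order term in Theorem 1 or the leading constant in Theorem 5. Our proofs also use a fixed step matrix, so adaptive steps and mirror descent would need a different argument.

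## Appendix A. Proofs

### Tools for the upper bounds

Write $w_t$ for the target at time $t$, so that $x_{t+1}=\Pi(Dx_t+Hw_t)$. Put $M=H^{-1}-I\succeq0$ and $g_t=x_t-w_{t-1}$. The projection is characterized by
$$\langle M(x_t-x_{t-1})+g_t,\ x_t-z\rangle\le0\qquad\text{for all }z\in\mathcal X.\tag{5}$$

**Lemma 8 (Dissipation).** For two trajectories with arbitrary targets, $u_t=x_t-x_t'$ satisfies
$$|u_{t+1}|_M^2+|u_{t+1}|^2+|g_{t+1}-g'_{t+1}|^2\le|u_t|_M^2+|w_t-w_t'|^2.\tag{6}$$
For two trajectories of (2),
$$|u_{t+1}|_*^2+k^2|u_t|^2+|g_{t+1}-g'_{t+1}|^2\le|u_t|_*^2+|p_t-p'_t|^2.\tag{7}$$

*Proof.* Adding the two instances of (5) gives $\langle M(u_{t+1}-u_t)+g_{t+1}-g'_{t+1},u_{t+1}\rangle\le0$. Twice the term with $M$ is at least $|u_{t+1}|_M^2-|u_t|_M^2$. Twice the other term equals $|u_{t+1}|^2+|g_{t+1}-g'_{t+1}|^2-|w_t-w'_t|^2$. This proves (6), and Assumption 2 gives (7). ∎

**Lemma 9 (Forgetting).** There is a universal $C_0\ge1$ such that the following holds with
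$$\mathcal T(\tau)=\lceil C_0(K\tau+K^2\log2\tau)\rceil .$$
Let $\tau\ge1$. Suppose a trajectory of (2) on $[a-1,b]$ satisfies $|x_t-x_s|_*\le\rho$ whenever $|t-s|\le\tau$. Put $u_t=x_t-x_{t-1}$ and $\iota=\sum_{i=a}^{b-1}|p_i-p_{i-1}|^2$. Then, for $a+\mathcal T(\tau)\le t\le b$,
$$\max\Big\{|u_t|_*^2,\ k^2\sum_{i=t}^b|u_i|^2\Big\}\le\frac{64\rho^2}{\tau^2}+4\iota .$$

*Proof.* Let $W_t=|u_t|_*^2+\sum_{i=t}^{b-1}|p_i-p_{i-1}|^2$. Applying (7) to the trajectory and its shift by one step gives
$$W_t-W_{t+1}\ge k^2|u_t|^2+|g_{t+1}-g_t|^2.\tag{8}$$
So $W_t$ is nonincreasing and dominates both quantities in the claim.

Fix $1\le\ell\le\tau$ and $a\le s\le b-\ell-1$, and put $\delta=W_s-W_{s+\ell+1}$. Taking $z=x_{t-1}$ in (5) gives $|u_t|_M^2\le-\langle g_t,u_t\rangle$. Hence
$$\sum_{t=s+1}^{s+\ell}|u_t|_M^2\le-\langle g_s,x_{s+\ell}-x_s\rangle+\sum_{t=s+1}^{s+\ell}|g_t-g_s|\,|u_t| .$$
By (5) at time $s$ with $z=x_{s+\ell}$, the first term on the right is at most $\langle Mu_s,x_{s+\ell}-x_s\rangle\le\rho\sqrt{W_s}$. By (8), on this window $|g_t-g_s|\le\sqrt{\ell\delta}$ and $\sum|u_t|^2\le K^2\delta$. Therefore
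$$\sum_{t=s+1}^{s+\ell}|u_t|_M^2\le\rho\sqrt{W_s}+K\ell\delta.\tag{9}$$
Add $\sum|u_t|^2\le K^2\delta$ and use $|u_t|_*^2\ge W_{s+\ell+1}-\iota$. With $B=K+K^2/\ell$, this gives
$$(1+B)W_{s+\ell+1}\le BW_s+\iota+\rho\sqrt{W_s}/\ell .$$

Let $\theta_\ell=16\rho^2/\ell^2+4\iota$. If $W_s\ge\theta_\ell$, the last two terms sum to at most $W_s/2$, so
$$W_{s+\ell+1}\le\Big(1-\frac1{2+2B}\Big)W_s .$$
We have $W_a\le\theta_1$ and $\theta_{\ell/2}\le4\theta_\ell$. Passing from the level $\theta_{\ell/2}$ to the level $\theta_\ell$ thus takes at most $C(1+B)(\ell+1)\le C(K\ell+K^2)$ steps. Sum these times over the powers of two $2\le\ell\le\tau$. The last level reached has $\ell>\tau/2$, which proves the claim. ∎

**Lemma 10 (Sharp logarithmic estimate).** Let $y_t=0$ for $t<0$, and suppose that
$$\sum_{t\in\mathbb Z}|y_t-y_{t-\tau}|^2\le\tau+A\sqrt\tau\qquad\text{for all integers }\tau\ge1.\tag{10}$$
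Then, for integers $1\le\ell\le T$,
$$\Big|\frac1\ell\sum_{t=T}^{T+\ell-1}y_t\Big|\le\frac1\pi\log\frac T\ell+C_A .$$

*Proof.* Define $\hat y(\omega)$ on $[-\pi,\pi]$ as the Fourier transform of $y_t-y_{t-1}$ divided by $1-e^{-i\omega}$. By Parseval,
$$\frac1{2\pi}\int|\hat y|^2|1-e^{i\tau\omega}|^2\,d\omega\le\tau+A\sqrt\tau.\tag{11}$$
The average equals $\sum_t\phi_ty_t$, where $\phi=\ell^{-1}1_{[T,T+\ell)}-T^{-1}1_{[-T,0)}$. Since $\phi$ has sum zero, summation by parts and Parseval bound it by $\frac1{2\pi}\int|\hat y||\hat\phi|$. Also
$$|\hat\phi(\omega)|\le\min\Big\{3T|\omega|,\ 1+\frac\pi{T|\omega|},\ \frac{2\pi}{\ell|\omega|}\Big\}.$$

Use (11) with $\tau=2^j$. By Cauchy–Schwarz, the integral of $|\hat y|$ over $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$ is at most $\pi\sqrt{1+A}$. Summing geometric series, the ranges $|\omega|\le4/T$ and $|\omega|\ge1/(2\ell)$ contribute at most $C_A$.

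Let $I$ be the remaining range, and put $\Omega(\omega)=\sum_{\tau=\ell}^T\tau^{-2}|1-e^{i\tau\omega}|^2$. The same sum over all $\tau\ge1$ equals $\pi|\omega|-\omega^2/2$. Hence $\Omega\ge\pi|\omega|-\ell\omega^2-4/T$, which exceeds $\pi|\omega|/2$ on $I$. It follows that on $I$
$$\frac{|\hat\phi|^2}\Omega\le\frac1{\pi|\omega|}\Big(1+C\ell|\omega|+\frac C{T|\omega|}\Big).$$
Integrating this bound, and summing (11) with weights $\tau^{-2}$, gives
$$\frac1{2\pi}\int_I\frac{|\hat\phi|^2}\Omega\le\frac{\log(T/\ell)+C}{\pi^2},\qquad\frac1{2\pi}\int_I|\hat y|^2\Omega\le\log\frac T\ell+1+3A .$$
Cauchy–Schwarz completes the proof. ∎

**Lemma 11 (Peak bound).** Let $(x_t)_{t\ge0}$ be a trajectory of (2) with constant $p$. Suppose that $|x_\tau-x_0|_*\le6\sqrt\tau$ for all $\tau$. Suppose also that $y_t=k(x_t-c)1_{t\ge0}$ satisfies (10) with $A=80$, for some point $c$. Then $|x_T-c|\le\frac1\pi K\log K+CK$ for all $T$.

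*Proof.* By (10) with $\tau=1$, $|x_0-c|\le9K$. Let $C_1$ be a large universal constant. If $T\le C_1K^2\log2K$, then
$$|x_T-c|\le9K+6K\sqrt{C_1\log2K}\le\tfrac1\pi K\log K+CK .$$

Otherwise put $\ell=\lfloor T/(2C_0K)\rfloor$. For $C_1$ large enough, $\ell\ge1$ and $1+\mathcal T(\ell)\le T$. By (7), $|x_{s+\tau}-x_s|_*\le|x_\tau-x_0|_*$. So Lemma 9 applies with $a=1$, arbitrarily large $b$, lag $\ell$, $\rho=6\sqrt\ell$ and $\iota=0$. It gives
$$\sum_{i\ge T}|x_i-x_{i-1}|^2\le CK^2/\ell .$$
Thus $x_T$ is within $CK$ of the average of $x_T,\dots,x_{T+\ell-1}$. Lemma 10 bounds that average, and $T/\ell\le CK$. ∎

### A filter for the lower bounds

For $n\ge3$, define the polynomial
$$f(\zeta)=\frac1\pi\sum_{j=1}^{n-1}\Big(\frac1j-\frac1n\Big)(\zeta^{n-j}-\zeta^{n+j}).$$
It has degree $2n-1$, and $f(0)=0$. The sum $\sum_j(1-j/n)\sin(j\varphi)/j$ is a Fejér mean of a sawtooth bounded by $\pi/2$. Hence $|f|\le1$ on the closed unit disk.

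The *step response* of a transfer function $\mathcal F(s)$ is the inverse Laplace transform of $\mathcal F(s)/s$.

**Lemma 12 (Lattice and peak).**

(a) There are unit vectors $v_0,\dots,v_{2n-1}\in\mathbb R^2$ such that $f(\zeta)$ is the first coordinate of $E_{2n-1}(\zeta)\cdots E_1(\zeta)v_0$, where $E_j(\zeta)=I-v_jv_j^\top+\zeta v_jv_j^\top$.

(b) Let $G$ be real, rational and strictly proper, with $|G|\le1$ on $\operatorname{Re}s\ge0$. Suppose $G(s)=e^{-s}+O(s^q)$ at $0$, where $q\ge2$. If $0\le\varepsilon\le1/(n\log n)$, then the step response of $f(G(s+\varepsilon))$ has supremum at least $\frac1\pi(1-\frac1q)\log n-C_G$.

*Proof.* (a) This is the factorization in [15]. By the Fejér–Riesz theorem, $f$ is the first coordinate of a real polynomial vector $\Theta=\sum_{j=0}^{2n-1}\Theta_j\zeta^j$ in two dimensions with unit norm on the circle. The top Fourier coefficient of $|\Theta|^2$ vanishes, so $\Theta_0\perp\Theta_{2n-1}$. Let $v$ be the direction of $\Theta_{2n-1}$. Then $(I-vv^\top+\zeta^{-1}vv^\top)\Theta$ is a polynomial of degree one less, still with unit norm on the circle. Induction proves (a).

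(b) The step response of $f(e^{-s})$ consists of partial sums of the coefficients of $f$. At time $n-t$, for any $t>0$, it is at least $\frac1\pi(\log\frac n{t+1}-1)$. Average over $t$ with the density $m^{-1}e^{-t/m}$, where $m=n^{1/q}$. By Jensen's inequality the average is at least $\frac1\pi(\log\frac n{m+1}-1)$.

By Laplace inversion, the same average for $f(G(s+\varepsilon))$ differs from it by at most
$$\frac e{2\pi}\int_{\operatorname{Re}s=1/n}\frac{|f(G(s+\varepsilon))-f(e^{-s})|}{|s|\,|1+ms|}\,|ds| .$$
Bernstein's inequality gives $|f'|\le2n$ on the disk. Also $|s+\varepsilon|\le2|s|$ on this line. So the numerator is at most $2n\varepsilon+C_G\min\{1,|ms|^q\}$. The first term contributes at most $Cn\varepsilon\log n\le C$. The second contributes at most $C_G\int\min\{m,1/(m\omega^2)\}\,d\omega\le C_G$. The supremum is at least the average, which proves (b). ∎

**The copying chain.** Take $2n-1$ planar followers with identity solution maps and $H_j=I-(1-h)v_jv_j^\top$. Let the leader jump from $0$ to $v_0$.

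If $\mathsf d$ denotes a delay of one step, level $j$ has transfer matrix $\mathsf d\,E_j(\zeta)$, where $\zeta=h/(1-(1-h)\mathsf d)$. This $\zeta$ is the generating function of a geometric delay. After multiplication by $h$, that delay converges in law to a standard exponential as $h\to0$.

Let $o_t$ be the first coordinate of the last follower. It is bounded uniformly in $h$ and $t$ by the sum of the absolute coefficients of $f$. For fixed $t>0$ and $i$, the value $o_{\lfloor t/h\rfloor-i}$ converges to the step response $o(t)$ of $f(1/(1+s))$. Lemma 12(b) with $q=2$ gives
$$\sup_to(t)\ge\frac1{2\pi}\log n-C.\tag{12}$$

### Proof of Theorem 1

*Upper bound.* Normalize $x^\star=0$ and $|x_0|=1$. Taking $z=x_0$ in (5) gives
$$
\begin{aligned}
|x_t-x_0|_M^2-|x_{t-1}-x_0|_M^2&\le-2\langle g_t,x_t-x_0\rangle\\
&=|w_{t-1}|^2-|x_t|^2-|g_t|^2+2\langle g_t,x_0\rangle\\
&\le r^2|x_{t-1}|^2-|x_t|^2+1 .
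\end{aligned}
$$
Summing over $1\le t\le\tau$,
$$|x_\tau-x_0|_M^2+|x_\tau|^2+k^2\sum_{t=0}^{\tau-1}|x_t|^2\le\tau+1 .$$
In particular $|x_\tau|\le\sqrt{\tau+1}$, and therefore
$$|x_\tau-x_0|_*^2+k^2\sum_{t=0}^{\tau-1}|x_t|^2\le\tau+2+2\sqrt{\tau+1}\le\tau+5\sqrt\tau .$$
Summing (7) for the trajectory and its shift by $\tau$ gives $k^2\sum_{t\ge0}|x_{t+\tau}-x_t|^2\le|x_\tau-x_0|_*^2$. The last two inequalities verify the hypotheses of Lemma 11 with $c=0$.

*Lower bound.* We may assume that $K$ is large. Put $n=\lfloor K^2/\log K\rfloor$. Use a scalar $y$, planar variables $x^1,\dots,x^{2n-1}$ with the matrices $H_j$ of the copying chain, and a scalar $z$ with step size $1$. The targets are
$$\mathcal R_y=0,\qquad\mathcal R_1=ryv_0,\qquad\mathcal R_j=rx^{j-1}\ (j\ge2),\qquad\mathcal R_z=r\big(rz+k\,e_1^\top x^{2n-1}\big).$$
Since $r^2+k^2=1$, this linear map has norm at most $r$.

Start from $y=1$ with all other variables zero. Letting the step size of $y$ tend to zero, we may take $y\equiv1$ on any fixed horizon. Then $z_{t+1}=r^2z_t+kr^{2n}o_t$. By dominated convergence, $z_{\lfloor t/h\rfloor}\to Kr^{2n}o(t)$ as $h\to0$. Finally, $r^{2n}\ge1-nk^2\ge1-1/\log K$, and (12) gives the lower bound. ∎

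### Proof of Corollary 2

Normalize as above, and put $\lambda=k^2(1-\gamma)$ and $n=\lceil1/\lambda\rceil$. For $t<n$ the claim follows from the definition of $\mathrm{Amp}^\star$.

Applying (7) against the equilibrium gives $|x_t|_*^2\le e^{-\lambda t}/(1-\gamma)$. For $t\ge n$ it also gives
$$\sum_{s=t-n}^{t-1}|x_s|^2\le K^2|x_{t-n}|_*^2\le\lambda^{-1}e^{-\lambda(t-n)} .$$
Since $1\le\lambda n\le2$, some $s<t$ has $|x_s|\le e^{1-\lambda t/2}$. Restarting at time $s$ proves the claim. ∎

### Proof of Proposition 3

We load a different mode on each dyadic interval, as in the classical failure of maximal regularity in the supremum norm [3].

Use coordinates $(c,y,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Their step sizes are $\frac12$, $2^{-m-2}$, and $2^{-j}$ for $\xi_j$. Put $T=2^{m+1}$. With zero targets and $c_0=y_0=1$, we have $c_t=2^{-t}$ and $y_t\ge\frac12$ for $t\le T$.

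Start $\xi$ at zero. Give it the target $w_t=ry_te_j$ when $2^j<T-t\le2^{j+1}$ for some $1\le j\le m$, and the target zero otherwise. Since $b_j=(1-2^{-j})^{2^j}$ lies in $[\frac14,\frac12]$, coordinate $j$ of $\xi_T$ is at least $\frac r2b_j(1-b_j)\ge r/16$.

For $t<T$ and $\varepsilon=2^{-T-1}$, define
$$\mathcal R(c_t,0,0)=0,\qquad\mathcal R(c_t,\varepsilon y_t,\varepsilon\xi_t)=(0,0,\varepsilon w_t).$$
This map is $r$-Lipschitz. For two points with the same $t$, this follows from $|w_t|\le ry_t$. Points with different $t$ are at least $2^{-T}$ apart, and their values differ by at most $2\varepsilon r$. Kirszbraun's theorem extends the map to the whole space with the same constant. The two displayed sequences are the required trajectories. ∎

### Proof of Theorem 4

*Upper bound.* Replace $F$ by $(\mu/L^2)F$. It is then $k^2$-strongly monotone and $k$-Lipschitz, with $k=\mu/L$. Let $e$ be the element of $F(x_0)+N_{\mathcal X}(x_0)$ of least norm. If $e=0$, the trajectory is constant. Otherwise rescale space so that $|e|=2k$. Then (4) reads $|x_t-x_0|\le\frac1\pi K\log K+CK$.

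Set $x_t=x_0$ for $t<0$. This extends the trajectory if we use the operator $F-e$ at negative times. Since $\Pi$ is nonexpansive, $|x_1-x_0|_*\le|He|_*\le2k$. Then (7) gives
$$\sum_t|x_t-x_{t-1}|^2\le4.\tag{13}$$

Fix $\tau$ and put
$$u_t=x_t-x_{t-\tau},\quad\chi_t=1_{0\le t<\tau},\quad\psi_t=F(x_t)-F(x_{t-\tau})+\chi_te,\quad z_t=u_t+\tfrac12K^2\chi_te .$$
Adding two instances of (5) gives $\langle H^{-1}(u_{t+1}-u_t)+\psi_t,u_{t+1}\rangle\le0$. Hence
$$|u_{t+1}|_*^2-|u_t|_*^2+2\langle\psi_t,u_t\rangle\le2|\psi_t|\,|u_{t+1}-u_t| .$$
Strong monotonicity gives $\langle\psi_t,u_t\rangle\ge k^2|z_t|^2-\chi_t$. The Lipschitz bound gives $|\psi_t|\le k|z_t|+3\chi_t$. By (13), $\sum_t|u_{t+1}-u_t|^2\le16$. Summing over $t<n$, with $Z^2=k^2\sum_{t<n}|z_t|^2$, we obtain
$$|u_n|_*^2+2Z^2\le2\tau+8(Z+3\sqrt\tau).$$
Thus $Z\le\sqrt\tau+8$ and $|u_n|_*^2\le34\tau$ for every $n$.

Take $c=x_0-\frac12K^2e$. The sequence $y_t$ of Lemma 11 then satisfies $y_t-y_{t-\tau}=kz_t$, so that lemma applies. Since $|x_0-c|=K$, this proves (4). Without constraints, $\operatorname{res}(x_0)\le L|x_0-x^\star|$ gives the upper half of the minimax law.

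*Lower bound.* We use two classical facts.

- For each even $q\ge2$, the Padé approximant $G$ of $e^{-s}$ with degrees $(q/2-1,q/2)$ satisfies the hypotheses of Lemma 12(b) [9].
- By the bounded real lemma [2], such a $G$ has a real realization $c_G^\top(s-A_G)^{-1}b_G$ with $2\langle X,A_GX+b_G\nu\rangle\le\nu^2-(c_G^\top X)^2$ for all $X,\nu$.

Insert this realization for each factor $\zeta$ in Lemma 12(a). With scalar input $a$ and $\theta_0=av_0$, this means
$$\nu_j=v_j^\top\theta_{j-1},\quad\dot X_j=A_GX_j+b_G\nu_j,\quad\eta_j=c_G^\top X_j,\quad\theta_j=\theta_{j-1}+(\eta_j-\nu_j)v_j .$$
The output $o$ is the first coordinate of $\theta_{2n-1}$. Telescoping gives $|\theta_{2n-1}|^2+|\nu|^2=a^2+|\eta|^2$.

Since $f(0)=0$, the system has the form $\dot X=\mathcal AX+\mathcal Ba$, $o=\mathcal CX$. Its transfer function is $f(G(s))$. The telescoping identity shows that the three matrices have norms at most $C_G$, independently of $n$, and that
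$$2\langle X,\mathcal AX+\mathcal Ba\rangle\le a^2-o^2.\tag{14}$$

Choose $\delta>0$, depending only on $G$, such that $2\delta^2\|\mathcal A-\mathcal B\mathcal C\|\le1$. For $x=(y,z,\xi)$ put $X=\delta\xi$, $o=\mathcal CX$ and $a=\sqrt\mu\,z-o$. Define
$$F(x)=\big(\mu y+z,\ \ 2\sqrt\mu\,a-y,\ \ \mu\xi-2\delta(\mathcal AX+\mathcal Ba)\big).$$
Like every linear map, $F$ is the gradient field of a game with one player per coordinate. By (14),
$$\langle x,F(x)\rangle\ge\mu y^2+\mu|\xi|^2+2a(a+o)-a^2+o^2=\mu|x|^2 .$$
At $\mu=0$, $F$ is the direct sum of a rotation and $-2\delta^2(\mathcal A-\mathcal B\mathcal C)$. For small $\mu$ we may therefore take $L=1+C_G\sqrt\mu$.

Start at $(1,0,0)$, and let the learning rate of $y$ tend to zero so that $y\equiv1$. Give $z$ the rate $\mu/L^2$ and $\xi$ the rate $h$. Put $\varepsilon=\mu/(2\delta^2)$ and $b_t=2\sqrt\mu\,a_t-1$. Then
$$
\begin{aligned}
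X_{t+1}&=X_t+2\delta^2h\Big[(\mathcal A-\varepsilon)X_t+\mathcal B\,\frac{1+b_t}{2\sqrt\mu}\Big],\\
b_{t+1}&=(1-2\mu^2/L^2)\,b_t-2\sqrt\mu\,\mathcal C(X_{t+1}-X_t).
\end{aligned}
$$
Fix $\mu$ and $n$, and let $h\to0$. By Gronwall's inequality the state stays bounded for $O(1/h)$ steps. Hence $b_t$ is $O(h)$ plus a geometrically decaying term.

The first recursion is therefore a convergent Euler scheme for the filter $f(G(s+\varepsilon))$ with constant input $1/(2\sqrt\mu)$. On the slow time scale, $z=(a+o)/\sqrt\mu$ converges to $(1+\sigma)/(2\mu)$, where $\sigma$ is the step response of that filter.

Take $n=\lfloor1/(\varepsilon\log(1/\varepsilon))\rfloor$. Lemma 12(b) gives an amplification of at least
$$\Big(1-\frac1q-o(1)\Big)\frac L{2\pi\mu}\log\frac L\mu\qquad\text{as }\mu\to0 .$$
Since $q$ is arbitrarily large, the law follows. ∎

### Proof of Theorem 5

Extend $p_t=p_0$ and $x_t=x_0$ to negative times, and put $a_s=p_s-p_{s-1}$ for $1\le s<T$. Since $x^\star$ is $K$-Lipschitz, it suffices to bound $|x_T-x_0|$.

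*Smoothed paths.* Let $\tau_j=256^j$ for $j\ge0$, and $n_j=\sum_{i=0}^{j+1}\mathcal T(\tau_i)$ for $j\ge-1$. For $t<T$ we have $p_t=p_0+\sum_sa_s1_{t\ge s}$. Define $p^j$ by replacing $1_{t\ge s}$ with the ramp $\min\{1,(t-s+1)_+/\tau_j\}$ for every $s$ with $T-s\le n_j$.

Let $x^j$ be the trajectory driven by $p^j$. Then $x^0=x$, and $x^j_T\to x_0$ as $j\to\infty$. Put
$$\alpha_j=\sum_{s:\,T-s\le n_{j+1}}|a_s|\min\Big\{1,\sqrt{(T-s)/\tau_j}\Big\}.$$
We have $n_{j+1}\le CK^2\tau_j$. So a given $s$ appears in at most $C\log 2K$ of these sums with $\tau_j<T-s$, and its remaining weights decay geometrically. Thus
$$\sum_j\alpha_j\le C\log(2K)\sum_s|a_s|.\tag{15}$$
Minkowski's inequality gives
$$\sum_{t<T}|p_t^j-p_t^{j+1}|^2\le\tau_{j+1}\alpha_j^2,\qquad\sum_{t=T-n_j}^{T-1}|p^j_t-p^j_{t-1}|^2\le\alpha_j^2/\tau_j.\tag{16}$$
By (7), the difference $d^j=x^j-x^{j+1}$ therefore satisfies
$$\max_{t\le T}|d_t^j|_*^2\le\tau_{j+1}\alpha_j^2,\qquad k^2\sum_{t\le T}|d_t^j|^2\le\tau_{j+1}\alpha_j^2.\tag{17}$$

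*Recursion over scales.* With $I_j=[T-n_{j-1},T]$, define $\beta_j\ge0$ by
$$\frac{\beta_j^2}{\tau_j}=\max\Big\{\max_{t\in I_j}|x^j_t-x^j_{t-1}|_*^2,\ \ k^2\sum_{t\in I_j}|x_t^j-x^j_{t-1}|^2\Big\}.$$
Compare $x^j$ with $x^{j+1}$ using (17). For $s,t\in[T-n_j-1,T]$ with $|t-s|\le\tau_{j+1}$, this gives
$$|x^j_t-x^j_s|_*\le\sqrt{\tau_{j+1}}\,(\beta_{j+1}+2\alpha_j).$$
Apply Lemma 9 with $a=T-n_j$, $b=T$ and lag $\tau_{j+1}$. By (16), $\iota\le\alpha_j^2/\tau_j$. The conclusion holds on $I_j$, because $n_j-\mathcal T(\tau_{j+1})=n_{j-1}$. Hence
$$\beta_j\le\tfrac12(\beta_{j+1}+2\alpha_j)+2\alpha_j=\tfrac12\beta_{j+1}+3\alpha_j .$$
Once $n_j\ge T$, (7) and (16) give $\beta_j\le\alpha_j$ directly. So the $\beta_j$ are summable, and $\sum\beta_j\le6\sum\alpha_j$.

*Summation.* Compare $d_T^j$ with the average of the last $\tau_j$ values of $d^j$. Since $n_{j-1}\ge\tau_j$,
$$|d_T^j|\le\Big(\frac1{\tau_j}\sum_{t\le T}|d_t^j|^2\Big)^{1/2}+\Big(\tau_j\sum_{t\in I_j}|d^j_t-d^j_{t-1}|^2\Big)^{1/2}\le K(16\alpha_j+\beta_j+\beta_{j+1}).$$
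Therefore $|x_T-x_0|\le\sum_j|d_T^j|\le28K\sum_j\alpha_j$, and (15) proves the bound.

For optimality, use the lower-bound instance of Theorem 1 with $y$ as the leader, jumping from $0$ to $1$. The equilibrium moves by at most $K$, while the state reaches $(1/\pi-o(1))K\log K$. ∎

### Proof of Corollary 6

Index the operators by their cumulative variation $v$. Interpolate linearly between them and extend by constants beyond the endpoints. This preserves $\mu$ and $L$.

With $\eta=\mu/L^2$ and $k=\mu/L$, the map $\mathcal R(x,v)=x-\eta F_v(x)$ satisfies
$$|\mathcal R(x,v)-\mathcal R(x',v')|^2\le\big(r|x-x'|+\eta|v-v'|\big)^2\le\Big(1-\frac{k^2}2\Big)|x-x'|^2+2K^2\eta^2|v-v'|^2 .$$
Apply Theorem 5 with sensitivity $\sqrt2K$ and leader $p=\sqrt2K\eta v$. The claim follows from $K^2\eta=1/\mu$. ∎

### Proof of Theorem 7

The lower bound is (12) with $n=\lfloor(N+1)/2\rfloor$. If $N$ is even, add one level with $H_N=I$. Bounded values of $N$ are absorbed in the constant.

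For the upper bound, rescale the levels so that every $s_j=1$. Level $j$ first moves at time $j$, so replace $x_t^j$ by $x^j_{t+j-1}$. All levels are then constant for $t\le0$, and the target that produces $x^j_{t+1}$ is $\mathcal R_j(x_{t+1}^{j-1})$.

Apply (6) on each level to the trajectory and its shift by $\tau$. Summing over levels and times, the Euclidean terms telescope along the chain. With $M=\operatorname{diag}(M_j)$ we obtain
$$|x_t-x_{t-\tau}|_M^2\le\tau,\qquad\sum_t|x_t^N-x^N_{t-\tau}|^2\le\tau.\tag{18}$$

Now weight level $j$ by $2-j/N$ in the inner product. Inequality (5) remains valid because it holds on each level. Put $u_t=x_t-x_{t-1}$, $W_t=|u_t|_M^2$ and $K=\sqrt{2N}$. The weighted sum of (6) gives, for $t\ge1$,
$$W_t-W_{t+1}\ge\max\{K^{-2}|u_{t+1}|^2,\ |u_{t+1}^N|^2\}+|g_{t+1}-g_t|^2.\tag{19}$$

This replaces (8) in the proof of Lemma 9, and (9) follows as before with $\rho$ measured in the seminorm $|\cdot|_M$. Since $W_t$ now has no Euclidean part, the term $K^2\delta$ need not be added. So $B=K$, and the waiting time at lag $\ell$ is at most $CK\ell$.

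By (18) we may take $\rho^2=2\ell$. Hence there is a universal $C_2\ge1$ such that, whenever $T\ge C_2K\ell$,
$$\sum_{i>T}|u_i^N|^2\le W_T\le128/\ell .$$

For $T\ge1$ choose $\ell=\max\{1,\lfloor T/(C_2K)\rfloor\}$. Then $x_T^N$ is within $\sqrt{128}$ of the average of $x^N_T,\dots,x^N_{T+\ell-1}$, trivially so when $\ell=1$. By (18), Lemma 10 applies to $x_t^N-x_0^N$ with $A=0$. Since $T/\ell\le CK$,
$$|x_T^N-x_0^N|\le\frac1\pi\log K+C\le\frac1{2\pi}\log N+C .\qquad∎$$
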